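# Minimax detection boundary for precision matrices: universality under sub-Gaussian laws and a new boundary under heavier tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of rare and weak entries in a sub-block of a precision matrix, without assuming normality, independence of the residuals or mixing. The dimension and the block size may be arbitrary powers of the sample size $n$. The precision matrix has $O(n^\nu)$ nonzero entries per row with $\nu<1/2$, and the usual variance and eigenvalue bounds hold with a sufficiently large constant. Over all sub-Gaussian random vectors, the minimax detection boundary is the Ingster–Donoho–Jin curve at every sparsity level $\beta\in(1/2,1)$. Over sub-exponential vectors it is the strictly higher line $2\beta-1$, and it stays there when linear forms have only slightly more than four moments. For $\beta\le3/4$, the classical curve fails at every tail exponent below the Gaussian one. One adaptive polynomial-time test attains both boundaries. The main tool is a structure theorem showing that strong dependence among the pairwise products of a sub-Gaussian vector is confined to a linear number of pairs.

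**Keywords:** detection boundary, high dimensionality, minimax, non-Gaussian data, precision matrix, sparse and weak signal

## 1 Introduction

The zeros of a precision matrix identify the pairs of variables whose partial correlation vanishes. Inference for single entries is well developed when the matrix is sparse (Liu, 2013; Janková & van de Geer, 2015; Ren et al., 2015), and maximum type tests detect a few strong entries (Xia et al., 2015). When the nonzero entries are too weak to be located, the goal is to find the exact strength at which their presence can be detected.

For independent normal means this strength is given by the curve $\mathrm{DB}(\beta)$ of Ingster (1997) and Donoho and Jin (2004). Chen et al. (2023) studied the question for covariance matrices, and Qiu and Guo (2024) for a sub-block of a Gaussian precision matrix. The latter proved that $\mathrm{DB}(\beta)$ is the boundary on a range of $\beta$ that depends on the dimensions. That range is all of $(1/2,1)$ only for blocks of at most about $n^{1/2-\nu}$ variables. In their Section 9 they proposed a studentized statistic for sub-Gaussian data and left its theory open.

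Work on non-Gaussian data has met two obstacles. The first is that normal approximation errors accumulate over many statistics. The usual remedy is a lower limit on the threshold, which raises the attainable boundary near $\beta=1/2$ (Delaigle et al., 2011; Zhong et al., 2013; Chen et al., 2019; see also J. Qiu, 2025). The second is dependence, which these papers control by independence or weak dependence assumptions. Such assumptions are hard to justify in our problem. Outside the Gaussian model, the null hypothesis says only that the residuals are uncorrelated, and their products can still be perfectly correlated in large groups.

We determine the boundary without any such assumption. Under Conditions 1 and 2 below, it depends on the tails of the linear forms of the data.

| Tails of linear forms | Minimax detection boundary |
|---|---|
| sub-Gaussian | $\mathrm{DB}(\beta)$ |
| $\exp(-x^a)$ with $1<a<2$ | at least $\max\{\mathrm{DB}(\beta),\frac{a}{3a-2}(2\beta-1)\}$, at most $2\beta-1$ |
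| from sub-exponential down to $4+\epsilon$ moments | $2\beta-1$ |

The rise of the boundary is caused by dependence, not by outliers: our least favourable distributions have coordinates equal to $\pm1$. In particular, sub-Gaussian marginals do not give universality.

There are two technical contributions. The first is Theorem 3. Of the roughly $d^2/2$ pairwise products of a $d$-dimensional sub-Gaussian vector, only order $d$ can lie in large correlated groups. This is just few enough for signals inside those groups to be detected at $\mathrm{DB}(\beta)$. The second is a product statistic whose first two moments can be computed exactly for any distribution. Deleting its low-degree terms removes the bias from estimating the nuisance parameters, so no lower limit on the threshold is needed.

Section 2 states the problem and Section 3 gives the lower bounds. Section 4 constructs the test, whose size and power are treated in Sections 5 and 6. Section 7 discusses what remains open. All proofs are in the supplementary material that follows it.

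## 2 Hypotheses and examples

Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^p$, with mean $\mu$, covariance $\Sigma=(\sigma_{jk})$ and precision matrix $\Omega=(\omega_{jk})$. Fix $\mathcal A_1\subset\{1,\dots,p\}$ of size $p_1$, and let $\mathcal E$ be its set of $q=p_1(p_1-1)/2$ unordered pairs. We test
$$
H_0:\ \omega_e=0\ \text{ for all } e\in\mathcal E\qquad\text{vs.}\qquad H_a:\ \omega_e\ne0\ \text{ for some } e\in\mathcal E. \tag{2.1}
$$

Let $Y$ be the restriction of $\Omega(X-\mu)$ to $\mathcal A_1$. Its coordinates are the rescaled errors of the nodewise regressions. For $e=\{j,k\}$ and $f\in\mathcal E$, put
$$
W_e=Y_jY_k,\qquad \theta_e=\mathrm{Var}(W_e),\qquad \rho_{ef}=\mathrm{Corr}(W_e,W_f).
$$
Then $\mathbb EW_e=\omega_e$, and $\theta_e$ is the asymptotic variance of the debiased estimator used by Qiu and Guo (2024). We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $|\cdot|_k$ for the $\ell_k$ norm of a vector. The constants $c,C>0$ may change from line to line.

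**Condition 1.** $n\asymp p^\xi$ and $p_1\asymp p^\gamma$ for fixed $\xi>0$ and $\gamma\in(0,1]$.

**Condition 2.** For fixed $M\ge1$ and $\nu\in(0,1/2)$, we have $\max_j\sigma_{jj}\le M$, $\lambda_{\min}(\Sigma)\ge M^{-1}$ and $\min_e\theta_e\ge M^{-1}$. Each row of $\Omega$ has at most $s=Mn^\nu$ nonzero entries.

For $a\in[1,2]$, let $\mathcal P_a$ be the class of laws that satisfy Condition 2 and
$$
\|t^{\mathrm T}(X-\mu)\|_k\le Mk^{1/a}(t^{\mathrm T}\Sigma t)^{1/2}\qquad\text{for all } t\in\mathbb R^p,\ k\ge2. \tag{2.2}
$$
Thus $\mathcal P_2$ consists of sub-Gaussian vectors and $\mathcal P_1$ of sub-exponential vectors. Let $\mathcal P_*$ be defined like $\mathcal P_1$, but with (2.2) required only at one fixed $k=k_0>4$. Then $\mathcal P_2\subset\mathcal P_a\subset\mathcal P_1\subset\mathcal P_*$. Since $\lambda_{\max}(\Omega)\le M$, at each $k$ where (2.2) holds we also have
$$
\|t^{\mathrm T}Y\|_k\le M^{3/2}k^{1/a}|t|_2. \tag{2.3}
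$$

The following laws have $\Omega=I$ and illustrate the dependence that these classes allow.

**Example 1** (A shared latent state). Let $\zeta$ be a uniform sign. Given $\zeta$, let the coordinates form $p/2$ independent bivariate normal pairs with unit variances and correlation $\zeta/2$. The vector is sub-Gaussian, yet any two of the $p/2$ within-pair products have correlation $1/6$.

**Example 2** (A multiplicative two-way layout). Let the coordinates be $u_iv_j$, where all $u_i$ and $v_j$ are independent uniform signs. The vector is sub-exponential. For each pair of rows $i,i'$, the product of coordinates $(i,j)$ and $(i',j)$ is the same for every column $j$.

## 3 Minimax detection boundary

Fix $\beta\in(1/2,1)$ and $r>0$. For a class $\mathcal P$, let $\mathcal H(\mathcal P)$ be the set of its members that satisfy $H_0$. Let $\mathcal U(\mathcal P,\beta,r)$ be the set of members with at least $\lfloor q^{1-\beta}\rfloor$ nonzero $\omega_e$, $e\in\mathcal E$, and with
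$$
\omega_e^2\ge 2r\theta_e(\log q)/n\qquad\text{whenever } e\in\mathcal E \text{ and } \omega_e\neq0. \tag{3.1}
$$
The signals may cluster in a few rows. For large $M$ and $n$, the Gaussian class $\mathcal U(\beta,r_0,\tau)$ of Qiu and Guo (2024) lies in $\mathcal U(\mathcal P_2,\beta,r)$ whenever $r<r_0\tau^{-2}$.

The risk of a test $\phi$ is
$$
R(\phi;\mathcal P,\beta,r)=\sup_{P\in\mathcal H(\mathcal P)}P(\phi=1)+\sup_{P\in\mathcal U(\mathcal P,\beta,r)}P(\phi=0).
$$
The Ingster–Donoho–Jin curve is
$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
$$
It satisfies $\beta-1/2\le\mathrm{DB}(\beta)<2\beta-1<1$.

**Theorem 1.** Assume Condition 1. There are an absolute constant $M_0$ and constants $M_0(a,\beta)$ such that $\inf_\phi R(\phi;\mathcal P_a,\beta,r)\to1$ in each of the following cases:

(i) $a=2$, $M\ge M_0$ and $r<\mathrm{DB}(\beta)$;

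(ii) $a=1$, $M\ge M_0$ and $r<2\beta-1$;

(iii) $1<a<2$, $M\ge M_0(a,\beta)$ and $r<\frac{a}{3a-2}(2\beta-1)$.

The conclusions still hold if the classes are restricted to laws on $\{-1,1\}^p$.

Since $a/(3a-2)>1/2$ for $a<2$, part (iii) lies strictly above $\mathrm{DB}(\beta)$ for all $\beta\le3/4$.

Part (ii) comes from Example 2 with about $m=q^{1-\beta}$ columns. Correlating a single pair of rows creates $m$ signals, which together carry the information of one. That pair is hidden among about $(p_1/m)^2\asymp q^{2\beta-1}$ pairs of rows. Hall and Jin (2008) studied a similar loss of effective dimension for higher criticism under strongly dependent noise. Here the tail condition itself limits how large the loss can be.

## 4 Multi-level product test

Put $\ell_n=\exp\{(\log n)^{1/2}\}$. This exceeds every power of $\log n$ but is $n^{o(1)}$. Let $\eta=\ell_n/\sqrt n$, $H=\lceil\log_2n\rceil$ and $K=\lceil\log\log n\rceil$. Set aside $H+4$ training folds of size $n_0=\lfloor n/\log^2n\rfloor$. The other $N=\{1-o(1)\}n$ observations form the main fold.

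A *robust mean* is the median of $\lceil\log^2n\rceil$ block means within a fold. A *robust covariance* of two variables $U,V$ is the robust mean of $(U-U')(V-V')/2$ over disjoint pairs of observations.

**Step 1: scores.** Let $\widetilde\Sigma$ be the matrix of robust covariances from the first fold, and let $I_j$ be the $j$th column of the identity matrix. For each $j\in\mathcal A_1$, start from $w^{(0)}=0$. For $h=0,\dots,H$, use a new fold to compute the vector $g^{(h)}$ of robust covariances between $X$ and $X^{\mathrm T}w^{(h)}$, and set
$$
w^{(h+1)}\in\arg\min\big\{|w|_1:\ |g^{(h)}+\widetilde\Sigma(w-w^{(h)})-I_j|_\infty\le2^{H-h}\eta\big\}. \tag{4.1}
$$
This is an iterated robust form of the estimator of Cai et al. (2011). Put $\widehat\omega_j=w^{(H+1)}$, with coordinates $\widehat\omega_{jk}$. Let $\widehat m_j$ be the robust mean of $\widehat\omega_j^{\mathrm T}X$ on a further fold. For $e=\{j,k\}$, define $S_e(x)$ as the debiased score
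$$
\widehat\omega_{jk}+\widehat\omega_{kj}-(\widehat\omega_j^{\mathrm T}x-\widehat m_j)(\widehat\omega_k^{\mathrm T}x-\widehat m_k), \tag{4.2}
$$
clipped to $[-\sqrt n/\ell_n,\sqrt n/\ell_n]$.

**Step 2: correlated groups.** On the last training fold, compute the sample variances $\widehat\theta_e$ and sample correlations $\widehat\rho_{ef}$ of the scores. Call $e$ and $f$ *neighbours* if $|\widehat\rho_{ef}|\ge(\log n)^{-2}$. Start with $\widehat{\mathcal B}=\emptyset$. While some pair has at least $\lceil\ell_n\rceil$ neighbours outside $\widehat{\mathcal B}$, move $\lceil\ell_n\rceil$ of them into $\widehat{\mathcal B}$.

**Step 3: products.** For the observations of the main fold, let
$$
Z_{ie}=\frac{S_e(X_i)}{(N\widehat\theta_e)^{1/2}},\qquad \Lambda_e(\lambda)=\prod_{i=1}^N(1+\lambda Z_{ie}).
$$
Let $\Lambda_e^{[K]}(\lambda)$ be this polynomial in $\lambda$ with its terms of degree below $K$ deleted. With maxima over the integers $|\lambda|\le2\sqrt{\log q}$, define
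$$
T_1=\max_\lambda\frac{\sum_{e\in\mathcal E}\Lambda_e^{[K]}(\lambda)}{q^{1/2}\exp(\lambda^2/2)},\qquad
T_2=\max_\lambda\frac1q\sum_{e\in\mathcal E}\Lambda_e(\lambda),\qquad
T_3=\max_\lambda\frac1{|\widehat{\mathcal B}|}\sum_{e\in\widehat{\mathcal B}}\Lambda_e(\lambda),
$$
where $T_3=0$ if $\widehat{\mathcal B}$ is empty. The test is
$$
\widehat\phi=\mathbb I\{\max(T_1,T_2,T_3)\ge\ell_n\}. \tag{4.3}
$$
We set $\widehat\phi=0$ if a program (4.1) is infeasible or some $\widehat\theta_e$ vanishes.

The test runs in polynomial time and uses none of $\beta,r,a,k_0,\nu,M$. The level $\lambda$ plays the role of the threshold in higher criticism. The statistic $T_2$ acts as a maximum test, while $T_3$ looks for signals inside correlated groups.

Products of this form are the betting statistics of Waudby-Smith and Ramdas (2024), and averaging them is valid under any dependence (Vovk & Wang, 2021). Deleting low-degree terms is in the spirit of higher-order orthogonality (Mackey et al., 2018).

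## 5 Asymptotics under the null hypothesis

A star denotes conditioning on the training folds. Put
$$
b_e=N\,\mathbb E_*Z_{1e},\qquad \kappa_{ef}=N\,\mathrm{Cov}_*(Z_{1e},Z_{1f}),\qquad \epsilon_n=\ell_n^{-1/2}.
$$
"With high probability" means with probability tending to one, uniformly over the class considered.

**Lemma 1.** Assume Condition 1. There is $c>0$ such that, with high probability over $\mathcal P_*$, the training folds are such that $|Z_{ie}|\le C/\ell_n$ and, uniformly in $e$ and $f$,
$$
b_e=\{1+O(\epsilon_n)\}(N/\theta_e)^{1/2}\omega_e+O(n^{-c}),
$$
$$
\kappa_{ef}=\{1+O(\epsilon_n)\}\rho_{ef}+O(n^{-c}),\qquad \widehat\rho_{ef}=\rho_{ef}+O(\epsilon_n).
$$

The bias $n^{-c}$ is in general far too large to be summed over $q$ pairs. In $\Lambda_e^{[K]}$, however, the mean involves only its $K$th and higher powers. The next lemma shows that bounded kurtosis already controls the dependence on average.

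**Lemma 2.** For every law in $\mathcal P_*$, $\sum_{e,f\in\mathcal E}\rho_{ef}^2\le Cq$.

**Theorem 2.** Under Condition 1, $\sup_{P\in\mathcal H(\mathcal P_*)}P(\widehat\phi=1)\to0$. Moreover, with high probability over all of $\mathcal P_*$,
$$
\Big|\sum_{e:\,\omega_e=0}\Lambda_e^{[K]}(\lambda)\Big|<\ell_nq^{1/2}\exp(\lambda^2/2)\qquad\text{for all integers }|\lambda|\le2\sqrt{\log q}. \tag{5.1}
$$

## 6 Power analysis

Detection near $\mathrm{DB}(\beta)$ normally relies on the few signals that noise pushes well above their means. If the signals are strongly correlated, they move together and this gain can disappear. Lemma 2 does not prevent that, because the signals are a vanishing fraction of all pairs. The following theorem shows that a sub-Gaussian vector has little room for correlated groups.

**Theorem 3.** Let $Y\in\mathbb R^d$ satisfy $\|t^{\mathrm T}Y\|_k\le M\sqrt k\,|t|_2$ for all $t$ and all $k\ge2$. There is a constant $C_0$, depending only on $M$, with the following property. For $0<\epsilon\le1/2$, call a set $B$ of pairs a *bundle* if $|B|\ge C_0\epsilon^{-28}$ and there is a random variable $V$ with $\mathbb EV^2\le1$ such that
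$$
|\mathbb E(VY_jY_k)|\ge\epsilon\qquad\text{for all }\{j,k\}\in B.
$$
Then every family of disjoint bundles has at most $C_0\epsilon^{-4}d$ members.

Here bundles are disjoint when they share no pair; they may share coordinates. The theorem implies $|\widehat{\mathcal B}|\le q^{1/2+o(1)}$ over $\mathcal P_2$. If many signals lie in $\widehat{\mathcal B}$, they make up a fraction at least $q^{-(\beta-1/2)-o(1)}$ of it, and $T_3$ detects them once $r>\beta-1/2$.

**Theorem 4.** Assume Condition 1 and let $\beta\in(1/2,1)$.

(i) If $r>\mathrm{DB}(\beta)$, then $R(\widehat\phi;\mathcal P_2,\beta,r)\to0$.

(ii) If $r>2\beta-1$, then $R(\widehat\phi;\mathcal P_*,\beta,r)\to0$.

Theorems 1 and 4 together give the main result.

**Corollary 1.** Assume Condition 1 and $M\ge M_0$. For every $\beta\in(1/2,1)$, the minimax detection boundary is $\mathrm{DB}(\beta)$ over $\mathcal P_2$. It is $2\beta-1$ over every class between $\mathcal P_1$ and $\mathcal P_*$. The test (4.3) attains both.

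For Gaussian data, Theorem 4(i) removes the elevated part of the upper bound in Theorem 4 of Qiu and Guo (2024), as well as their bound on the number of signals per row. The line $2\beta-1$ has appeared before as the consistency threshold of the proportion estimator of Meinshausen and Rice (2006). In the present problem it is a limit for all tests.

## 7 Discussion

The proofs of Theorems 2 and 4 use the precision matrix only through Lemma 1 and the bound (2.3). They therefore apply to testing that covariances vanish. Assume $\lambda_{\max}(\Sigma)\le M$, let $Y$ be $X-\mu$ restricted to $\mathcal A_1$, and replace (4.2) by the product of two robustly centred coordinates. Both theorems then hold with $\sigma_{jk}$ in place of $\omega_{jk}$ and with no row sparsity condition.

We have not found the exact boundary for $1<a<2$, and we do not claim that Theorem 1(iii) is sharp. Closing this gap seems to require a sharp version of Theorem 3 for those tails.

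All results are asymptotic and concern polynomial growth of the dimension. The critical value in (4.3) is chosen so that the size tends to zero. We give no limiting null distribution, and practical use would need a finer calibration.

## Supplementary material

All statements below are for sufficiently large $n$.

### S1 Proof of Theorem 1

Put $m=\lfloor q^{1-\beta}\rfloor$. Fix $r'>r$ below the relevant bound, and let $\delta=(2r'\log q/n)^{1/2}$. Let $L=\prod_{i=1}^n(1+\delta\zeta_i)$, where the $\zeta_i$ are independent uniform signs.

**Lemma S1.** Let $L_1,\dots,L_J$ be pairwise independent copies of $L$. Let $0<\varepsilon\le1/J$ and $x=\varepsilon\sum_j(L_j-1)$. For each $\alpha\in[1,2]$,
$$
\mathbb E(\sqrt{1+x}-1)^2\le J\varepsilon^\alpha q^{r'\alpha(\alpha-1)+o(1)}.
$$

*Proof.* Write $x=x_1+x_2$, where $x_1$ is the centred sum of the variables $\varepsilon L_j\mathbb I(\varepsilon L_j\le1)$. Then
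$$
(\sqrt{1+x}-1)^2\le\min(x^2,|x|)\le4x_1^2+2|x_2|.
$$
By pairwise independence, the expectation is at most
$$
4J\,\mathbb E\min\{(\varepsilon L)^2,\varepsilon L\}\le4J\varepsilon^\alpha\,\mathbb EL^\alpha.
$$
Finally, $\mathbb EL^\alpha=\{1+\alpha(\alpha-1)\delta^2/2+O(\delta^4)\}^n$. ∎

In each case we construct a null law and a prior that gives mass $1-o(1)$ to the alternative class. It suffices to show that the Hellinger distance between the null sample and the mixture tends to zero.

**Part (i).** The null law is uniform on $\{-1,1\}^p$. Take disjoint $U,V\subset\mathcal A_1$ of size $d=\lfloor p_1/2\rfloor$. Each $k\in V$ independently receives, with probability $2m/d$, a parent chosen uniformly from $U$. Given the resulting forest, let $X$ have density $\prod(1+\delta x_jx_k)$ relative to the null, the product being over the edges.

Since $m/d$ is polynomially small, with probability $1-o(1)$ the forest has at least $m$ edges and degrees bounded by a constant depending on $\beta$. Consider such a forest. Each child equals $\delta$ times its parent plus an error of variance $1-\delta^2$. These errors are uncorrelated with each other and with all coordinates that are not children. Hence the off-diagonal entries of $\Omega$ are $-\delta/(1-\delta^2)$ on the edges and zero elsewhere.

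It follows that $Y_j$ differs from the $j$th coordinate of $X$ by $O(\delta)$ pointwise, so $\theta_e=1+O(\delta)$. Thus Condition 2 and (3.1) hold. Applying Hoeffding's lemma conditionally on the coordinates in $U$, and then to those coordinates, gives $\mathbb E\exp(t^{\mathrm T}X)\le\exp(|t|_2^2)$. So (2.2) holds with $a=2$ and an absolute constant.

Condition on the data columns outside $V$, which have the same law under the null and the mixture. The columns in $V$ are then independent under both. Column $k$ has likelihood ratio
$$
1+\varepsilon\sum_{j\in U}(L_{jk}-1),\qquad L_{jk}=\prod_{i=1}^n(1+\delta X_{ij}X_{ik}),\qquad \varepsilon=2m/d^2\asymp q^{-\beta}.
$$
Unconditionally under the null, the $L_{jk}$, $j\in U$, are independent copies of $L$. The squared Hellinger distance is subadditive over independent columns. After averaging over the conditioning, Lemma S1 bounds it by
$$
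q^{1-\alpha\beta+r'\alpha(\alpha-1)+o(1)}.
$$
Take $\alpha=2$ if $\beta\le3/4$, and $\alpha=(1-\sqrt{1-\beta})^{-1}$ otherwise. Then $1-\alpha\beta+r'\alpha(\alpha-1)$ vanishes at $r'=\mathrm{DB}(\beta)$ and is negative below it.

**Parts (ii) and (iii).** Put $D=2/a\in(1,2]$ and
$$
d_1=\big\lfloor\{p_1/(8m)\}^{1/(3-D)}\big\rfloor,\qquad \pi=d_1^{D-2},\qquad d_2=\lceil2m\pi^{-2}\rceil.
$$
We first find a bipartite graph $G$ with $d_1$ rows and $d_2$ columns such that:

- (G1) $G$ has at most $p_1$ edges;
- (G2) any two rows have at least $m$ common neighbours;
- (G3) for every integer $k\ge1$, any $k$ or fewer rows and $k$ or fewer columns span at most $C_3k^D$ edges.

If $a=1$, the complete bipartite graph works with $C_3=1$. Otherwise, include each edge independently with probability $\pi$. The expected number of edges is at most $3md_1^{3-D}\le3p_1/8$, and two rows have at least $2m$ common neighbours on average. By Chernoff's bound, (G1) and (G2) hold with probability $1-o(1)$.

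In (G3), the expected number of edges is at most $\pi k\min(k,d_1)\le k^D\min(1,k/d_1)^{2-D}$. The probability of a failure at size $k$ is therefore at most
$$
(d_1d_2)^k\big\{(3/C_3)\min(1,k/d_1)^{2-D}\big\}^{C_3k^D}.
$$
We have $\log d_2=O(\log d_1)$. For large $C_3=C_3(a,\beta)$, this bound is at most $d_1^{-k}$ when $k\le\sqrt{d_1}$, and at most $\exp(-k^D)$ when $k>\sqrt{d_1}$. Its sum over $k$ tends to zero, so $G$ exists.

Let $u_i,v_j$ be independent uniform signs. Under the null, assign one coordinate $u_iv_j$ in $\mathcal A_1$ to each edge $(i,j)$ of $G$, and let all other coordinates be independent uniform signs. Then $\Sigma=I$ and $\theta_e=1$.

To check the tails we use the moment inequality of Latała (1999) for decoupled Rademacher chaos. For every matrix $t$ and every $k\ge2$,
$$
\Big\|\sum t_{ij}u_iv_j\Big\|_k\le C\Big(\sqrt k\,\|t\|_F+\sup_{x,y}\sum t_{ij}x_iy_j\Big),
$$
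where $C$ is absolute and the supremum is over $|x|_\infty,|y|_\infty\le1$ and $|x|_2^2,|y|_2^2\le k$. If $t$ is supported on $G$, then $\sum t_{ij}x_iy_j\le\|t\|_F(\sum_Gx_i^2y_j^2)^{1/2}$. The last sum is bilinear in $(x_i^2)$ and $(y_j^2)$. For integer $k$, it is therefore maximized at indicators of sets of size at most $k$.

By (G3) the chaos has $L^k$ norm at most $C\sqrt{C_3}\,k^{1/a}\|t\|_F$. Together with Khintchine's inequality for the other coordinates, this gives (2.2). The link between (G3) and tail behaviour is known from the theory of combinatorial dimension (Blei & Janson, 2004).

For the alternative, choose a pair of rows $\{i,i'\}$ uniformly and give $u$ the density $1+\delta u_iu_{i'}$. The only nonzero off-diagonal covariances equal $\delta$. They join $(i,j)$ and $(i',j)$ for each common neighbour $j$, so they form a matching of size at least $m$. As in part (i), Condition 2 and (3.1) hold. The density is at most $2$ and $\Sigma\succeq I/2$, so (2.2) holds with the constant doubled.

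Now reveal $u$ and $v$, which can only increase the Hellinger distance. The likelihood ratio of the mixture is the average of $J=\binom{d_1}2$ copies of $L$. They are pairwise independent under the null, because the products $u_iu_{i'}$ are. Also
$$
J=q^{r_a+o(1)},\qquad r_a=\frac{2\beta-1}{3-D}=\frac{a(2\beta-1)}{3a-2}.
$$
Lemma S1 with $\varepsilon=1/J$ bounds the squared distance by $q^{(\alpha-1)(r'\alpha-r_a)+o(1)}$. Since $r'<r_a$, this tends to zero for $\alpha>1$ close enough to $1$. ∎

### S2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For a variable of variance $\sigma^2$, the robust mean has error at most $C\sigma\log^2n/\sqrt n=o(\sigma\eta)$, except with probability $\exp(-c\log^2n)$. This standard bound follows from Chebyshev's inequality in each block and Hoeffding's inequality across blocks (Lugosi & Mendelson, 2019). Each fold is new, so with high probability the bound holds for all the polynomially many robust means in Step 1. In particular, all entries of $\widetilde\Sigma-\Sigma$ are $o(\eta)$.

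Let $\omega_j$ be the $j$th column of $\Omega$, and write $|w|_\Sigma^2=w^{\mathrm T}\Sigma w$. We show by induction that $|w^{(h)}-\omega_j|_1\le2^{H-h}$. This holds at $h=0$, since $|\omega_j|_1\le M\sqrt s\le n$.

Suppose it holds at $h\le H$, and put $\tau_h=2^{H-h}\eta$. Then $|w^{(h)}|_\Sigma\le C2^{H-h}$. The fourth moment bound gives $|g^{(h)}-\Sigma w^{(h)}|_\infty=o(\tau_h)$, and we also have $|(\widetilde\Sigma-\Sigma)(\omega_j-w^{(h)})|_\infty=o(\tau_h)$. Hence $\omega_j$ is feasible in (4.1).

For $\Delta=w^{(h+1)}-\omega_j$, minimality of the $\ell_1$ norm and feasibility give
$$
|\Delta|_1\le2\sqrt s\,|\Delta|_2\le2\sqrt{sM}\,|\Delta|_\Sigma,\qquad |\Delta|_\Sigma^2\le2\tau_h|\Delta|_1+\eta|\Delta|_1^2.
$$
Since $s\eta\to0$, we obtain $|\Delta|_\Sigma\le C\sqrt s\,\tau_h$ and $|\Delta|_1\le Cs\tau_h\le2^{H-h-1}$. This completes the induction. At $h=H$ it shows that $\Delta_j=\widehat\omega_j-\omega_j$ satisfies $|\Delta_j|_\Sigma\le C\sqrt s\,\eta$. It also follows that $|\widehat m_j-\widehat\omega_j^{\mathrm T}\mu|\le\eta$.

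Because $\Sigma\omega_j=I_j$, the unclipped score (4.2) has conditional mean
$$
\omega_e-\Delta_j^{\mathrm T}\Sigma\Delta_k+O(\eta^2)=\omega_e+O(s\eta^2).
$$
By (2.2) it differs from $2\omega_e-W_e$ by $O(\sqrt s\,\eta)$ in $L^2$, and it has a bounded moment of order $k_0/2=2+\iota$, where $\iota>0$. Clipping at $B_n=\sqrt n/\ell_n$ changes its mean by $O(B_n^{-1-\iota})$, and changes it by $O(B_n^{-\iota/2})$ in $L^2$. As $\nu<1/2$, there is $c>0$ with
$$
\mathbb E_*S_e=\omega_e+O(n^{-1/2-c}),\qquad \mathrm{Cov}_*(S_e,S_f)=\mathrm{Cov}(W_e,W_f)+O(n^{-c}).
$$

The products $S_eS_f$ are bounded by $B_n^2$ and have variance $O(B_n^2)$. By Bernstein's inequality, all sample covariances in Step 2 are within $O(\log^2n/\ell_n)$ of their targets with high probability. Since $M^{-1}\le\theta_e\le C$, every assertion follows. ∎

*Proof of Lemma 2.* Let $Y'$ be an independent copy of $Y$. Applying (2.3) conditionally on $Y'$ gives
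$$
\sum_{j,k,l,h}\{\mathbb E(Y_jY_kY_lY_h)\}^2=\mathbb E(Y^{\mathrm T}Y')^4\le C\,\mathbb E|Y'|_2^4\le Cp_1^2.
$$
Also $\sum_{e,f}\omega_e^2\omega_f^2\le(M^2p_1)^2$. The lemma follows because $\theta_e\ge M^{-1}$. ∎

### S3 Proof of Theorem 2

Condition on training folds that satisfy Lemma 1. Let $\omega_e=\omega_f=0$ and put $\kappa'_{ef}=\kappa_{ef}+b_eb_f/N$. Independence of the observations gives the exact identity
$$
\mathbb E_*\Lambda_e(x)\Lambda_f(y)=\Big(1+\frac{xb_e+yb_f+xy\kappa'_{ef}}N\Big)^N.
$$
The coefficient of $(xb_e)^i(yb_f)^j(xy\kappa'_{ef})^k$ in this expansion lies between $0$ and $1/(i!j!k!)$. Only terms with $i+k\ge K$ and $j+k\ge K$ contribute to $\mathbb E_*\Lambda_e^{[K]}(x)\Lambda_f^{[K]}(y)$.

By Lemma 1, each of $|\lambda b_e|$, $|\lambda b_f|$ and $|\kappa'_{ef}|$ is at most
$$
h_{ef}=(1+C\epsilon_n)|\rho_{ef}|+n^{-c/2}\le1+O(\epsilon_n).
$$
Therefore
$$
\big|\mathbb E_*\Lambda_e^{[K]}(\lambda)\Lambda_f^{[K]}(\lambda)\big|\le h_{ef}^K\exp\{(2+\lambda^2)\max(1,h_{ef})\}\le Ch_{ef}^K\exp(\lambda^2).
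$$
Since $K\to\infty$, Lemma 2 gives
$$
\sum_{e,f}h_{ef}^K\le3^K\Big(\sum_{e,f}\rho_{ef}^2+q^2n^{-cK/2}\Big)\le Cq\log^2n.
$$
Markov's inequality and a union bound over the $O(\sqrt{\log n})$ levels prove (5.1).

Under $H_0$, (5.1) gives $T_1<\ell_n$. Moreover $\Lambda_e(\lambda)>0$, $\mathbb E_*\Lambda_e(\lambda)\le\exp|\lambda b_e|\le2$, and $\widehat{\mathcal B}$ is determined by the training folds. So Markov's inequality also gives $\max(T_2,T_3)<\ell_n$ with high probability. ∎

### S4 Proof of Theorem 3

Constants in this section depend only on $M$. Write $W_e=Y_jY_k$ for $e=\{j,k\}$. By the Cauchy–Schwarz inequality there is $C_1$ such that
$$
\mathbb E(Y_j\,t^{\mathrm T}Y)^2\le C_1|t|_2^2\qquad\text{for all } j \text{ and } t. \tag{S.1}
$$
Put $\delta=\epsilon^2/2$. Call distinct pairs $e,f$ *linked* if $|\mathbb EW_eW_f|\ge\delta$. Given a family of disjoint bundles, shrink each to size $g=\lceil C_0\epsilon^{-28}\rceil$.

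The idea is that a small random set of coordinates partly predicts the products in most bundles, while sub-Gaussianity limits what so little information can predict. The sampling step follows an idea of Katz and Trevisan (2000) for locally decodable codes.

**Step 1: each bundle contains a well-connected core.** Suppose that $l$ members of a bundle are pairwise unlinked. With suitable signs, $l\epsilon\le\|\sum\pm W_e\|_2$. Hence $l^2\epsilon^2\le lC_1+l^2\delta$, that is, $l\le C_1/\delta$.

The link graph on the bundle thus has chromatic number at least $g\delta/C_1$. It therefore has a nonempty subgraph of minimum degree at least $g\delta/C_1-1$. Fix one, and call its set of pairs the *core* of the bundle.

By (S.1) and duality, $\sum_k\{\mathbb E(W_eY_jY_k)\}^2\le C_1^2$ for all $e$ and $j$. So at most $C_1^2/\delta^2$ of the pairs linked to $e$ contain a given coordinate. By a greedy choice, each member of a core is linked to at least $cg\delta^3$ members of that core of which no two share a coordinate.

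**Step 2: sampling coordinates.** For $J\subset\{1,\dots,d\}$, let $F(J)$ be the number of cores all of whose pairs lie in $J$. Choose a nonempty $J$ that maximizes $F(J)/|J|$. It suffices to prove $F(J)\le C|J|/\delta^2$.

Let $R$ contain each element of $J$ independently with probability $\pi=c_1\delta^5$. The small constant $c_1$ is fixed in Step 4 and does not depend on $C_0$. Say that $R$ *sees* a core if every member of the core is linked to a pair contained in $R$. For $C_0$ large enough, a core inside $J$ is unseen with probability at most
$$
g\exp(-c\pi^2g\delta^3)\le1/8,
$$
because $\pi^2g\delta^3\ge cc_1^2C_0\epsilon^{-2}$. By Markov's inequality we can fix a set $R$ with $|R|\le2\pi|J|$ that sees at least $F(J)/2$ of the cores inside $J$.

**Step 3: the conditional second moment matrix.** For $j\in R$, clip $Y_j$ to $[-1/\tau,1/\tau]$ and round it to a multiple of $\tau$, where $\tau$ is a small constant times $\delta$. The result $\widetilde Y_j$ satisfies $\|Y_j-\widetilde Y_j\|_4\le C\tau$. The $\sigma$-field $\mathcal F$ generated by these variables has at most $\exp(C|R|/\delta)$ atoms. Let
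$$
A=\mathbb E(Y_JY_J^{\mathrm T}\mid\mathcal F).
$$

Suppose that $e=\{j,k\}\subset J$ is linked to $f\subset R$, and let $\widetilde W_f$ be the product of the two rounded coordinates of $f$. Then $|\mathbb EA_{jk}\widetilde W_f|=|\mathbb EW_e\widetilde W_f|\ge\delta/2$. Consequently, for some $c_2>0$,
$$
\|A_{jk}\|_2\ge2c_2\delta\qquad\text{for every }\{j,k\}\text{ in a seen core inside } J. \tag{S.2}
$$

We now use sub-Gaussianity. The moment bound gives $\mathbb E\cosh(t^{\mathrm T}Y)\le\exp(C|t|_2^2)$. Integrating over a Gaussian $t$ in the range of an orthogonal projection $\Pi$, as in Hsu et al. (2012), we get a constant $C_2$ such that
$$
\mathbb E\exp(|\Pi Y_J|_2^2/C_2)\le\exp(\operatorname{rank}\Pi).
$$
On an atom $Q$ of $\mathcal F$, Jensen's inequality then gives
$$
\operatorname{tr}(\Pi A)\le C_2\operatorname{rank}\Pi+C_2\log\{1/\mathbb P(Q)\}.
$$
Take $\Pi$ to be the spectral projection of $A$, on this atom, for the eigenvalues above $C_2$. With $A^+=(A-C_2I)_+$, we get $\operatorname{tr}A^+\le C_2\log\{1/\mathbb P(Q)\}$. The entropy of a partition is at most the logarithm of its number of atoms, so
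$$
\mathbb E\operatorname{tr}A^+\le C|R|/\delta\le C\pi|J|/\delta. \tag{S.3}
$$

**Step 4: counting.** The matrix $A-A^+$ has operator norm at most $C_2$, so its squared Frobenius norm is at most $C_2^2|J|$. Hence at most $C|J|/\delta^2$ pairs satisfy $\|(A-A^+)_{jk}\|_2\ge c_2\delta$. Call these pairs exceptional.

By (S.2), any other pair in a seen core inside $J$ has $\|A^+_{jk}\|_2\ge c_2\delta$. Since $0\preceq A^+\preceq A$, the diagonal entries of $A^+$ have bounded third moments. Thus
$$
\mathbb E(A_{jk}^+)^2\le\mathbb EA_{jj}^+A_{kk}^+\le(\mathbb EA_{jj}^+)^{1/2}\{\mathbb EA_{jj}^+(A_{kk}^+)^2\}^{1/2}\le C(\mathbb EA_{jj}^+)^{1/2},
$$
and likewise with $j$ and $k$ exchanged. So both coordinates of such a pair lie in
$$
J'=\{j\in J:\ \mathbb EA_{jj}^+\ge c\delta^4\}.
$$
By (S.3), $|J'|\le C\pi|J|/\delta^5$. Choose $c_1$ so that this is at most $|J|/4$.

Every seen core inside $J$ either contains an exceptional pair or lies inside $J'$. The cores are disjoint and $J$ maximizes $F(J)/|J|$, so
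$$
F(J)/2\le C|J|/\delta^2+F(J')\le C|J|/\delta^2+F(J)/4.
$$
Hence $F(J)\le4C|J|/\delta^2$, with $C$ independent of $C_0$. Taking $C_0$ large completes the proof. ∎

### S5 Proof of Theorem 4

Theorem 2 controls the size. The alternative classes shrink as $r$ grows, so we may assume $r<1$. In part (i) with $\beta<3/4$, we may also assume $r<1-\beta$. Condition on training folds that satisfy Lemma 1.

**Step 1: expansion of the products.** Let $z_e=\sum_iZ_{ie}$ and $v_e=\sum_iZ_{ie}^2$, so that $\mathbb E_*v_e=\kappa_{ee}+b_e^2/N\le C$. Since $|Z_{ie}|\le C/\ell_n$,
$$
\log\Lambda_e(\lambda)=\lambda z_e-\tfrac12\lambda^2v_e\{1+O(\epsilon_n)\}.
$$
By Bernstein's inequality, with high probability $|z_e-b_e|\le\log n$ and $|v_e-\mathbb E_*v_e|\le\epsilon_n$ for all $e$.

If some $|b_e|\ge2\log n$, then at one of the two extreme levels $\log\Lambda_e(\lambda)\ge c(\log n)^{3/2}$, and $T_2$ rejects. We may therefore assume $\max_e|b_e|<2\log n$. Then $|z_e|\le3\log n$, $v_e=1+O(\epsilon_n)$, and uniformly
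$$
\Lambda_e(\lambda)=\exp\{\lambda z_e-\lambda^2/2+o(1)\}. \tag{S.4}
$$

For complex $w$ with $|w|=1/\log n$ we have $|\Lambda_e(w)|\le\exp(|w||z_e|+|w|^2v_e/2)\le C$. By Cauchy's estimate, the $k$th coefficient of $\Lambda_e$ is at most $C(\log n)^k$ in absolute value. Hence, at all levels,
$$
|\Lambda_e(\lambda)-\Lambda_e^{[K]}(\lambda)|\le CK(\log n)^{2K}\le\ell_n. \tag{S.5}
$$

**Step 2: a bound valid under any dependence.** Let $\mathcal S=\{e:\omega_e\ne0\}$. By the symmetry in $\lambda$, we may assume that its positive part $\mathcal S_+$ contains at least half of it. For $e\in\mathcal S_+$, Lemma 1 gives $b_e\ge\{1-o(1)\}\sqrt{2r\log q}$. For fixed $t\in(0,1]$, let $\lambda_t$ be an integer nearest to $\sqrt{2t\log q}$.

Let $\mathcal S'\subset\mathcal S_+$ be determined by the training folds. By Chebyshev's inequality, each event $z_e<b_e-(\log n)^{1/4}$ has probability $o(1)$. By Markov's inequality, with high probability it occurs for at most half of $\mathcal S'$. Then (S.4) gives
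$$
\sum_{e\in\mathcal S'}\Lambda_e(\lambda_t)\ge|\mathcal S'|\,q^{2\sqrt{tr}-t-o(1)}. \tag{S.6}
$$

For $t\le r$ we have $2\sqrt{tr}-t>0$. So (S.5) and (S.6) with $\mathcal S'=\mathcal S_+$ give $\sum_{\mathcal S}\Lambda_e^{[K]}(\lambda_t)\ge\frac12\sum_{\mathcal S}\Lambda_e(\lambda_t)$. In view of (5.1), $T_1$ rejects with high probability provided that
$$
\sum_{e\in\mathcal S}\Lambda_e(\lambda_t)\ge q^{1/2+t+c}\qquad\text{for some fixed } t\in(0,r] \text{ and } c>0. \tag{S.7}
$$

Take $t=r/4$ and $\mathcal S'=\mathcal S_+$ in (S.6). The sum is at least $q^{1-\beta+3r/4-o(1)}$, and $1-\beta+3r/4>1/2+r/4$ exactly when $r>2\beta-1$. This proves part (ii).

From now on the law belongs to $\mathcal P_2$ and $r>\mathrm{DB}(\beta)$.

**Step 3: signals inside $\widehat{\mathcal B}$.** Each group moved into $\widehat{\mathcal B}$ consists of neighbours of one pair $f$. With $V=(W_f-\omega_f)/\sqrt{\theta_f}$, Lemma 1 shows that its members satisfy
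$$
|\mathbb EVW_e|=|\rho_{ef}|\sqrt{\theta_e}\ge(2\sqrt M\log^2n)^{-1}.
$$
The groups are disjoint, and their size $\lceil\ell_n\rceil$ exceeds every power of $\log n$. By (2.3) and Theorem 3,
$$
|\widehat{\mathcal B}|\le C\ell_np_1\log^8n=q^{1/2+o(1)}.
$$
Suppose that at least half of $\mathcal S_+$ lies in $\widehat{\mathcal B}$. Then (S.6) with $t=r$ gives $T_3\ge q^{r-\beta+1/2-o(1)}$. Since $r>\mathrm{DB}(\beta)\ge\beta-1/2$, the test rejects.

**Step 4: signals outside $\widehat{\mathcal B}$.** Suppose instead that at least half of $\mathcal S_+$ lies outside $\widehat{\mathcal B}$. Every pair has fewer than $\lceil\ell_n\rceil$ neighbours outside $\widehat{\mathcal B}$. A greedy choice therefore gives $\mathcal S_0\subset\mathcal S_+$ of size $m_0\ge q^{1-\beta-o(1)}$ in which no two pairs are neighbours. By Lemma 1, $|\kappa_{ef}|\le2(\log n)^{-2}$ for distinct $e,f\in\mathcal S_0$.

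Fix $0<u<1-\beta$. Put $x=\sqrt{2u\log q}$, $\bar Z_{ie}=Z_{ie}-b_e/N$ and $G_e=\prod_i(1+x\bar Z_{ie})$. Each $G_e$ is positive with mean one, and for distinct $e,f\in\mathcal S_0$,
$$
\mathbb E_*G_eG_f=(1+x^2\kappa_{ef}/N)^N\le1+o(1).
$$
Let $\chi_e$ be the indicator of the event
$$
|z_e-b_e-x|\le(\log n)^{1/4}\qquad\text{and}\qquad\Big|\sum_i\bar Z_{ie}^2-1\Big|\le1/\log n.
$$

Under the measure $G_e\,d\mathbb P_*$ the observations are still i.i.d. The sum $z_e-b_e$ has mean $x\kappa_{ee}=x+o(1)$ and bounded variance. The sum $\sum_i\bar Z_{ie}^2$ has mean $1+O(\epsilon_n)$ and variance $O(\ell_n^{-2})$. Hence $\mathbb E_*G_e\chi_e\to1$ uniformly. When $\chi_e=1$, expanding the logarithm gives $G_e=q^{u+o(1)}$.

It follows that $\sum_{\mathcal S_0}G_e\chi_e$ has mean $\{1-o(1)\}m_0$ and second moment at most
$$
m_0q^{u+o(1)}+\{1+o(1)\}m_0^2=\{1+o(1)\}m_0^2.
$$
With high probability this sum is at least $m_0/2$, and so $\sum_{\mathcal S_0}\chi_e\ge q^{1-\beta-u-o(1)}$. Each pair counted here has $z_e\ge\{\sqrt r+\sqrt u-o(1)\}\sqrt{2\log q}$. By (S.4),
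$$
\sum_{e\in\mathcal S}\Lambda_e(\lambda_t)\ge q^{\,1-\beta-u+2\sqrt t(\sqrt r+\sqrt u)-t-o(1)}.
$$

If $\beta<3/4$, take $t=u=r$. The exponent is $1-\beta+2r>1/2+r$, so (S.7) holds and $T_1$ rejects.

If $\beta\ge3/4$, then $\sqrt r+\sqrt{1-\beta}>1$. Take $t=1$ and $u<1-\beta$ with $\sqrt r+\sqrt u>1$. The exponent exceeds $1$, so $T_2$ rejects. This proves part (i). ∎
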